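\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ar}[1]{\overrightarrow{#1}}

\begin{document}

\title{{\bf Recovery from covariance fields:\\ a counterexample and a correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Balov's paper {\it Covariance fields} asserts that, under
a rank condition and a Lipschitz condition, a compactly supported distribution
on a Riemannian manifold can be recovered from its covariance field. We show
that this is false, so that no proof at full strength exists. Both conditions
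hold on the positive definite Hermitian $3\times3$ matrices of determinant one,
and yet two different smooth densities there have the same field. We then give
a short proof of a corrected theorem. It yields the asserted conclusion on all
spheres and hyperbolic spaces, with neither condition assumed.
\end{abstract}

\section{Preliminaries}

This note concerns Theorem 3 of Balov \cite{balov}, on recovering a distribution
from its covariance field. We do not prove that theorem as stated, because it
is false (Theorem \ref{th:counter}). What we can prove in its place is Theorem
\ref{th:recover}. We know of no later proof of the original statement and of
no earlier counterexample. None of the results of \cite{balov} is used. We
begin with the standard geometric facts we need, which can be found in
\cite{chavel} and in Chapter 6 of \cite{bhatia}.

\subsection{The inverse exponential map}

Let $M$ be a complete connected Riemannian manifold with metric tensor $G$,
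distance $d$ and volume measure $\mathcal V$. Write $U(q)$ for the complement
of the cut locus of $q$, and $\ar{qp}=\exp_q^{-1}p$ for $p\in U(q)$. The set
$\{(q,p):p\in U(q)\}$ is open and symmetric. On it $\ar{qp}$ is smooth and has
length $d(q,p)$. Every cut locus has volume zero. We put
$$
Z(q,p)=\ar{qp}\otimes\ar{qp}\quad\textrm{if }p\in U(q),
\qquad Z(q,p)=0\quad\textrm{otherwise}.
$$
As in \cite{balov}, $\exp^{-1}$ is called {\it Lipschitz} in $K\subset M$ if
there is a constant $\beta$ with
$\|\ar{qp_1}-\ar{qp_2}\|\le\beta\,d(p_1,p_2)$ for all $q,p_1,p_2\in K$.

A {\it distribution} is a Borel probability measure, and a {\it pmf} is a
distribution with finite support.

\subsection{Hermitian matrices}

For $N\ge2$ let $\mathcal P_N$ be the manifold of positive definite Hermitian
$N\times N$ matrices of determinant one, with the metric
$\langle X,Y\rangle_Q=\tr(Q^{-1}XQ^{-1}Y)$. It is complete, simply connected
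and non-positively curved. Hence its cut loci are empty and $\exp^{-1}$ is
Lipschitz in the whole manifold, with $\beta=1$. Explicitly,
\begin{equation}\label{eq:log}
\ar{QP}=Q^{1/2}\log(Q^{-1/2}PQ^{-1/2})\,Q^{1/2},\qquad
d^2(Q,P)=\sum_{j=1}^N\log^2\lambda_j(Q^{-1}P),
\end{equation}
where $\lambda_j$ are the eigenvalues. In particular $d^2$ is real analytic.

For functions of a Hermitian $3\times3$ matrix $P$ let
$\partial_{ij}=\partial/\partial P_{ij}$. Off the diagonal these are the usual
complex derivatives, so that $\partial_{ij}P_{kl}$ is $1$ if $(i,j)=(k,l)$ and
$0$ otherwise. Let $\delta$ be any of the nine $2\times2$ minors of the matrix
$\partial=(\partial_{ij})$, and let $x$ be the entry of $P$ in the row and the
column that $\delta$ omits. The classical Cayley identity (Theorem 2.5 in
\cite{css}) says that for positive definite $P$ and real $s$
\begin{equation}\label{eq:cayley}
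\delta\,(\det P)^s=\pm\,s(s+1)\,x\,(\det P)^{s-1},
\end{equation}
with a sign depending only on $\delta$.

\section{Covariance fields and their rank}

\subsection{Definitions}

For a finite signed measure $\mu$ with compact support, set
$$
\Sigma[\mu](q)=\int Z(q,p)\,d\mu(p),\qquad
\rho[\mu](q)=\int d^2(q,p)\,d\mu(p).
$$
If $F$ is a distribution, $\Sigma[F]$ is its default covariance field in the
sense of \cite{balov}. The operator field $G\Sigma[F]$ carries the same
information. The function $\rho[\mu]$ is continuous, and by Fubini's theorem it
equals $\tr G\Sigma[\mu]$ almost everywhere. We identify fields that agree almost
everywhere. This only strengthens our positive results, and in the
counterexample the fields agree at every point.

The rank condition, Definition 6 in \cite{balov}, asks that the matrix
$\{d^2(q_j,p_i)\}$ be almost surely invertible when the $q_j$ are sampled from
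a continuous distribution. It does not specify the $p_i$. They are fixed points
where the definition is given, and they equal the $q_i$ where it is applied.
To cover both readings we require both.

\begin{definition}\label{def:rank}
$M$ has full rank if the following hold.
\begin{enumerate}
\item[(i)] For any distinct $p_1,\dots,p_k$, the matrix $\{d^2(q_j,p_i)\}$ is
invertible for almost every $(q_1,\dots,q_k)\in M^k$.
\item[(ii)] For $k\ge2$, the matrix $\{d^2(q_j,q_i)\}$ is invertible for almost
every $(q_1,\dots,q_k)\in M^k$.
\end{enumerate}
\end{definition}

The case $k=1$ is left out of (ii) because the matrix is then zero. A
continuous sampling law is understood to have a density. Absence of atoms would
not do, since points on one short geodesic give rank at most three on every
manifold.

\begin{definition}\label{def:recover}
The distributions on a compact set $K\subset M$ are recoverable if some rule
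turns the field $G\Sigma[F]$ of each distribution $F$ on $K$ into a sequence of
pmfs $\hat F^m$ such that, for every Borel set $V$,
$$
\hat F^m(V)\longrightarrow F(V)\quad\textrm{in probability}.
$$
The rule may depend on $M$ and $K$, and it may use random numbers.
\end{definition}

Random pmfs and convergence in probability are what the proof in \cite{balov}
works with. The randomness cannot be dropped: for an atomless $F$, a
deterministic sequence fails when $V$ is the union of its supports.

In these terms Theorem 3 of \cite{balov} makes the following claim.
\begin{quote}
(B) {\it If $M$ has full rank and $\exp^{-1}$ is Lipschitz in the compact set
$K$, then the distributions on $K$ are recoverable.}
\end{quote}

\subsection{The rank of $\mathcal P_N$}

We check the rank condition by sending the observation point to infinity.

\begin{lemma}\label{lem:ray}
For a unit vector $v\in\mathbb C^N$ let $A_t=I+(e^t-1)vv^*$ and
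$Q_t=e^{t/N}A_t^{-1}\in\mathcal P_N$. Put $\kappa=1-1/N$. For each
$P\in\mathcal P_N$, as $t\to\infty$,
$$
d^2(Q_t,P)=\kappa t^2+2t\log(v^*Pv)+O(1).
$$
\end{lemma}
\begin{proof}
The eigenvalues $\lambda_j$ of $A_tP$ are those of $P+(e^t-1)ww^*$, where
$w=P^{1/2}v$. The largest is $e^tv^*Pv+O(1)$. By interlacing, the others stay
between the extreme eigenvalues of $P$. Since $\sum_j\log\lambda_j=t$, formula
(\ref{eq:log}) gives
$$
d^2(Q_t,P)=\sum_j(\log\lambda_j-t/N)^2=\sum_j\log^2\lambda_j-t^2/N,
$$
and the expansion follows.
\end{proof}

\begin{lemma}\label{lem:logs}
Let $P_1,\dots,P_k\in\mathcal P_N$ be distinct, and let $c\in\mathbb R^k$ be
non-zero with $\sum_ic_i=0$. Then $\sum_ic_i\log(v^*P_iv)\ne0$ for some unit
vector $v$.
\end{lemma}
\begin{proof}
Otherwise, by homogeneity, the sum vanishes for every $v\ne0$. The matrices
$P_j^{-1}P_i$, $i\ne j$, are not scalar, so some $a\ne0$ is an eigenvector of
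none of them. The vectors $P_ia/(a^*P_ia)$ are then distinct. Choose
$b\notin\mathbb Ca$ for which the numbers
$x_i=\operatorname{Re}(b^*P_ia)/(a^*P_ia)$ are distinct, and take $v=b+sa$ with
$s$ real. Now $v^*P_iv$ is a positive quadratic in $s$, whose two conjugate
roots have real part $-x_i$. The derivative of our sum in $s$ is therefore a
rational function with residue $c_i$ at these roots. It vanishes identically,
so $c=0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:rank}
$\mathcal P_N$ has full rank.
\end{proposition}
\begin{proof}
The determinants in Definition \ref{def:rank} are real analytic on the
connected manifold $(\mathcal P_N)^k$. It suffices to show that they do not
vanish identically.

(i) Suppose that $\sum_ic_i\,d^2(\cdot,P_i)=0$. By Lemma \ref{lem:ray},
$\sum_ic_i=0$ and $\sum_ic_i\log(v^*P_iv)=0$ for all unit $v$. By Lemma
\ref{lem:logs}, $c=0$. So the $k$ functions $d^2(\cdot,P_i)$ are linearly
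independent, and their values at some $k$ points form an invertible matrix.

(ii) For $k=2$ the determinant is $-d^4(q_1,q_2)$. Assume that the $k\times k$
matrix $Y=\{d^2(P_j,P_i)\}$ is invertible, so that the $P_i$ are distinct, and
adjoin the point $Q_t$. The new determinant is $-(y'Y^{-1}y)\det Y$, where
$y_i=d^2(Q_t,P_i)$. With $c=Y^{-1}(1,\dots,1)'\ne0$, Lemma \ref{lem:ray} gives
$$
y'Y^{-1}y=\kappa^2t^4\sum_ic_i+4\kappa t^3\sum_ic_i\log(v^*P_iv)+O(t^2).
$$
By Lemma \ref{lem:logs} we can choose $v$ so that one of the two sums is
non-zero. The new determinant is then non-zero for large $t$.
\end{proof}

\subsection{A differential equation for $Z$}

Full rank excludes finite linear relations among the fields $Z(\cdot,p)$. It
does not exclude a differential equation in $p$, and on $\mathcal P_3$ there is
one.

Let $\Omega$ be the cone of all positive definite Hermitian $3\times3$
matrices, and write $\tilde P=P/(\det P)^{1/3}\in\mathcal P_3$ for
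$P\in\Omega$. Let $D=\det(\partial)$. This is a third order operator with
constant coefficients. It preserves real functions, because complex conjugation
transposes the matrix $\partial$. Finally, let $\mathcal N$ be the space of
smooth functions $f:\Omega\to\mathbb C$ such that $\delta^2f=0$ for all nine
minors $\delta$.

The next two lemmas were suggested by the Riesz distributions carried by
matrices of low rank, see Chapter VII of \cite{fk}. Informally, the members of
$\mathcal N$ have frequencies of rank at most one, and a sum of two such
$3\times3$ matrices is singular. The proofs do not rely on this picture.

\begin{lemma}\label{lem:entries}
For each $Q\in\mathcal P_3$, the entries of $P\mapsto\ar{Q\tilde P}$ belong to
$\mathcal N$.
\end{lemma}
\begin{proof}
The operator $\delta$ does not differentiate the entry $x$ in
(\ref{eq:cayley}). Applying that identity twice, we get
$$
\delta^2(\det P)^s=s^2(s^2-1)\,x^2\,(\det P)^{s-2}.
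$$
Differentiation at $s=0$ shows that $\log\det P\in\mathcal N$. By translation,
$\log\det(P+sQ)\in\mathcal N$ for $s\ge0$. The first derivatives of this
function are the entries of $(P+sQ)^{-1}$, so these lie in $\mathcal N$ too.
From (\ref{eq:log}) and
$\log\lambda=\int_0^\infty\big((1+s)^{-1}-(\lambda+s)^{-1}\big)ds$ we obtain
$$
\ar{Q\tilde P}=\int_0^\infty\Big(\frac{Q}{1+s}-Q(P+sQ)^{-1}Q\Big)ds
-\frac{\log\det P}{3}\,Q .
$$
The integrand and each of its derivatives in $P$ are $O((1+s)^{-2})$, locally
uniformly in $P$. So $\delta^2$ passes under the integral and gives zero.
\end{proof}

\begin{lemma}\label{lem:product}
If $f,g\in\mathcal N$, then $D^{19}(fg)=0$.
\end{lemma}
\begin{proof}
Let $\partial_X$ and $\partial_Y$ act on two independent matrices $X$ and $Y$.
By the chain rule,
$$
D^{19}(fg)(P)=\det(\partial_X+\partial_Y)^{19}f(X)g(Y)\big|_{X=Y=P}.
$$
By linearity in the columns, $\det(\partial_X+\partial_Y)$ is a sum of eight
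determinants. Each has two columns from $\partial_X$ or two from $\partial_Y$.
Expanding along the remaining column, we see that $\det(\partial_X+\partial_Y)$
lies in the ideal generated by the eighteen $2\times2$ minors of $\partial_X$
and $\partial_Y$, in the commutative ring of constant coefficient operators.
Every term of its nineteenth power then contains some minor twice, and so
annihilates $f(X)g(Y)$.
\end{proof}

The components of $Z(Q,\tilde P)$ are linear combinations of products of two
entries of $\ar{Q\tilde P}$. Thus, with $D$ acting on $P$,
\begin{equation}\label{eq:pde}
D^{19}Z(Q,\tilde P)=0\qquad\textrm{for all }Q\in\mathcal P_3,\ P\in\Omega.
\end{equation}

\section{Recovering a distribution from its field}

A rule that receives the same field from two distributions produces sequences
with the same law, and so with the same limits. The following property is
therefore necessary for recovery.

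\begin{definition}
Covariance fields separate the distributions on $K$ if, for any two of them,
$\Sigma[F_1]=\Sigma[F_2]$ implies $F_1=F_2$.
\end{definition}

Condition (i) of Definition \ref{def:rank} gives this implication when $F_1$
and $F_2$ are pmfs. The step from pmfs to all distributions is like the step
from strict to strong negative type for metric spaces, which can fail, see
Lyons \cite{lyons-cov}.

\subsection{Distributions with the same field}

\begin{theorem}\label{th:counter}
The manifold $\mathcal P_3$ has full rank, and $\exp^{-1}$ is Lipschitz in all
of it. Nevertheless every closed ball $K\subset\mathcal P_3$ of positive radius
carries distributions $F_+\ne F_-$, with smooth densities, such that
$\Sigma[F_+](Q)=\Sigma[F_-](Q)$ for every $Q\in\mathcal P_3$. Hence (B) is
false.
\end{theorem}
\begin{proof}
The first sentence is Proposition \ref{prop:rank} together with Section 1.2.
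On the open set of those $P\in\Omega$ for which $\tilde P$ is interior to $K$,
choose two smooth functions with compact support: a non-zero $\varphi\ge0$, and
a probability density $\psi$ for the Lebesgue measure $dP$ that is positive on
the support of $\varphi$. The function $D^{19}\varphi$ is real and has integral
zero. So $\psi\pm\epsilon D^{19}\varphi$ are probability densities for small
$\epsilon>0$. Let $F_\pm$ be the corresponding laws of $\tilde P$. They have
smooth densities, obtained by integrating out the second factor of
$\Omega\cong\mathcal P_3\times(0,\infty)$.

For a smooth function $f$ on $\mathcal P_3$, integration by parts gives
\begin{equation}\label{eq:parts}
\int f\,dF_+-\int f\,dF_-
=-2\epsilon\int_\Omega\varphi(P)\,D^{19}\big[f(\tilde P)\big]\,dP .
\end{equation}
By (\ref{eq:pde}), the two fields agree at every $Q$.

Now take $f(P)=\sqrt{P_{11}P_{22}}/P_{33}$, so that $f(\tilde P)=f(P)$. On
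functions of the diagonal entries, $D$ acts as
$\partial_{11}\partial_{22}\partial_{33}$. None of the exponents
$\frac12,\frac12,-1$ is a non-negative integer, so $D^{19}f$ is a non-zero
constant times the positive function $f/(P_{11}P_{22}P_{33})^{19}$. The right
side of (\ref{eq:parts}) is then non-zero, and $F_+\ne F_-$.
\end{proof}

Since the limits themselves differ, passing to weak convergence would not save
(B). The argument in \cite{balov} breaks at the well separated minimum of its
functional $\tilde H_m$. The margin $\epsilon$ chosen there depends on $m$ and
on the sampled points, but it is treated as fixed when $m\to\infty$.
Invertibility of each matrix gives no uniform lower bound for that margin.

It is also claimed in \cite{balov} that, under the same hypotheses, the scalar
field $\rho[F]$ alone determines $F$. This fails even in constant curvature.

\begin{example}\label{ex:h3}
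The hyperbolic space $\mathbb H^3$ is $\mathcal P_2$ up to scale, so it
satisfies both hypotheses. Its Laplacian $\Delta$ acts on functions of
$r=d(q,\cdot)$ as $\partial_r^2+2\coth r\,\partial_r$. Thus
$$
\Delta r^2=2+4r\coth r,\qquad \Delta(r\coth r)=2,\qquad \Delta^3r^2=0 .
$$
(See \cite{schimming} for identities of this kind.) If $\varphi\ne0$ is smooth
with compact support, then $\Delta^3\varphi\ne0$, since a harmonic function
with compact support vanishes. For a density $\psi$ as above, the densities
$\psi\pm\epsilon\Delta^3\varphi$ are different and have the same $\rho$.
\end{example}

\subsection{Spheres and hyperbolic spaces}

The curved spaces to which \cite{balov} points are the spheres and the
hyperbolic plane. There separation does hold. The closest results we know
concern the first power of the distance: Lyons showed that expected distances
determine a distribution on a real hyperbolic space \cite{lyons-hyp} and on an
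open hemisphere \cite{lyons-sph}. By Example \ref{ex:h3}, the square behaves
differently.

Both proofs below end with the same consequence of the Weierstrass theorem: a
compactly supported signed measure on $\mathbb R^{n+1}$ is zero if all its
moments vanish. For the sphere we use the familiar argument for kernels with
positive Taylor coefficients, see \cite{schoenberg} and \cite{steinwart}.

\begin{proposition}\label{prop:sphere}
If $\mu$ is a finite signed measure on $\mathbb S^n$ and $\Sigma[\mu]=0$, then
$\mu=0$.
\end{proposition}
\begin{proof}
The continuous function $\rho[\mu]$ vanishes almost everywhere, hence
everywhere. We have
$$
d^2(-q,p)=\Big(\frac\pi2+\arcsin(q\cdot p)\Big)^2=\sum_{k\ge0}a_k(q\cdot p)^k .
$$
All $a_k$ are positive, because every odd Taylor coefficient of $\arcsin$ is
positive. Their sum is $\pi^2$, so the series converges uniformly. Therefore
$$
0=\int\rho[\mu](-q)\,d\mu(q)
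=\sum_{k\ge0}a_k\Big\|\int p^{\otimes k}\,d\mu(p)\Big\|^2,
$$
and all moments of $\mu$ vanish.
\end{proof}

On hyperbolic space we must use the whole tensor. In the second half of the
proof we differentiate a kernel until polynomial approximation applies. This
device is known from uniqueness theorems for Riesz potentials, see \cite{riesz}
and \cite{im}.

\begin{proposition}\label{prop:hyp}
If $\mu$ is a finite signed measure with compact support in $\mathbb H^n$,
$n\ge2$, and $\Sigma[\mu]=0$, then $\mu=0$.
\end{proposition}
\begin{proof}
The field is continuous here, so it vanishes everywhere. We use the hyperboloid
model in $\mathbb R^{n+1}$. With $r=d(q,p)$ and
$[q,p]=q_0p_0-q_1p_1-\dots-q_np_n$, we have for $q\ne p$
$$
\cosh r=[q,p],\qquad u:=\nabla_qr=\frac{q\cosh r-p}{\sinh r},\qquad
Z(q,p)=r^2\,u\otimes u .
$$

Let $\mu$ be carried by the ball of radius $R$ about $o$. Move $q$ along a ray
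$q=o\cosh t+\xi\sinh t$, where $\xi$ is a unit tangent vector at $o$, and put
$w=e^{-t}$. Then $wq$ is a polynomial in $w$, and
$$
w\cosh r=A+Bw^2,\qquad w\sinh r=\sqrt{(A+Bw^2)^2-w^2},
$$
where $2A=[o+\xi,p]$ and $2B=[o-\xi,p]$ lie in $[e^{-R},e^R]$. It follows that
$wu$ and $r-t=\log(w\cosh r+w\sinh r)$ extend to holomorphic functions of $w$,
bounded uniformly in $p$, on a disc $|w|<e^{-T}$. Here $T>R$ depends only on
$R$. So for $t>T$
$$
0=w^2\,\Sigma[\mu](q)=t^2S_0(w)+2tS_1(w)+S_2(w),
$$
where the functions $S_j=\int(r-t)^j\,(wu)\otimes(wu)\,d\mu$ are holomorphic
on the disc. Continuing this identity around $w=0$ leaves the $S_j$ unchanged
and replaces $t=-\log w$ by $t+2\pi ik$, for any integer $k$. A quadratic with
infinitely many roots is zero, so $S_0=S_1=0$. Hence, on the open set
$W=\{q:d(o,q)>T\}$,
\begin{equation}\label{eq:lower}
\int u\otimes u\,d\mu=0,\qquad\int r\,u\otimes u\,d\mu=0 .
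\end{equation}

Let $E$ be the space of smooth functions $f$ on $(0,\infty)$ such that
$\int f(d(q,p))\,d\mu(p)=0$ for all $q\in W$. Applying the Laplacian in $q$
shows that $E$ is stable under $L=\partial_r^2+(n-1)\coth r\,\partial_r$.
Taking traces in (\ref{eq:lower}) gives $1\in E$ and $r\in E$, whence
$\coth r=Lr/(n-1)\in E$. Moreover $\nabla_uu=0$ and $\dv u=(n-1)\coth r$, so
$$
\dv\dv(u\otimes u)=(n-1)\big(n-1+(n-2)\sinh^{-2}r\big).
$$
Thus the first identity in (\ref{eq:lower}) gives $\sinh^{-2}r\in E$ if
$n\ne2$.

Put $f_a=\sinh^{-a}r$ for even $a$ and $f_a=\cosh r\,\sinh^{-a}r$ for odd $a$.
Direct differentiation gives
$$
Lf_a=\gamma_af_a+a(a+2-n)f_{a+2},
$$
with $\gamma_a=a(a+1-n)$ for even $a$ and $\gamma_a=(a-1)(a-n)$ for odd $a$.
Start from $a=1$ if $n$ is even and from $a=2$ if $n$ is odd, so that
$f_a\in E$. The factor $a+2-n$ is odd and stays odd when $a$ increases by two.
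By induction, $f_a\sinh^{-2j}r\in E$ for all $j\ge0$.

Fix $q\in W$. On the support of $\mu$, $r$ stays in a compact interval of
$(0,\infty)$. There $f_a$ is positive and $\sinh^{-2}r$ is injective, so by the
Weierstrass theorem the functions just found span a dense subspace of the
continuous functions. Approximating $\cosh^kr$, we get
$$
\int[q,p]^k\,d\mu(p)=0\qquad\textrm{for all }k\ge0\textrm{ and }q\in W .
$$
The left side is a homogeneous polynomial in $q\in\mathbb R^{n+1}$. It vanishes
on the open cone over $W$, hence identically. So all moments of $\mu$ vanish.
\end{proof}

\subsection{Recovering arbitrary distributions}

\begin{theorem}\label{th:recover}
Let $K\subset M$ be compact.
\begin{enumerate}
\item[(a)] The distributions on $K$ are recoverable if and only if covariance
fields separate them. In that case the rule can be chosen so that
$\hat F^m(V)\to F(V)$ almost surely for each Borel set $V$.
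\item[(b)] This is so for every compact $K$ in $\mathbb S^n$, $n\ge1$, and in
$\mathbb H^n$, $n\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have seen that separation is necessary. Assume that it holds. Choose
continuous, compactly supported, covariant 2-tensor fields $T_1,T_2,\dots$ such
that the integrals $\int\tr(T_l\Sigma)\,d\mathcal V$ determine a locally
bounded field $\Sigma$ almost everywhere. Countably many test functions in each
chart of a countable atlas provide such a sequence. Put
$$
g_l(p)=\int_M\tr\big(T_l(q)Z(q,p)\big)\,d\mathcal V(q).
$$
If $p_j\to p$, then $Z(q,p_j)\to Z(q,p)$ for every $q\in U(p)$. So $g_l$ is
continuous, by dominated convergence. By Fubini's theorem the numbers
$$
c_l:=\int g_l\,dF=\int_M\tr\big(T_l\,\Sigma[F]\big)\,d\mathcal V
$$
can be read from the field, and in turn they determine it.

Enumerate the pmfs with rational weights on a fixed countable dense subset of
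$K$. They are weakly dense among the distributions on $K$. So there is a first
one, $F^m$, with
$$
\Big|\int g_l\,dF^m-c_l\Big|<\frac1m,\qquad l=1,\dots,m .
$$
Every weak limit point of this sequence has the same numbers $c_l$ as $F$, and
so equals $F$ by separation. Since $K$ is compact, $F^m\to F$ weakly. The
sequence $F^m$, and with it its limit, was built from the field alone.

Draw independent points $X_1,X_2,\dots$ from that limit, and let $\hat F^m$ be
the empirical distribution of $X_1,\dots,X_m$. By the strong law of large
numbers, $\hat F^m(V)\to F(V)$ almost surely for each Borel set $V$. This
proves (a). For (b), apply Propositions \ref{prop:sphere} and \ref{prop:hyp} to
the difference of two distributions.
\end{proof}

Part (a) is a compactness argument, and the geometry lies in the two
propositions. No similarity invariants, convex functionals or consistency
criteria are needed. Part (b) contains the application named in \cite{balov}, a
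compact subset of $\mathbb S^2$ of diameter less than $\pi$, and it removes the
bound on the diameter.

\subsection{Summary}

Full rank and a Lipschitz inverse exponential map do not make a distribution
recoverable from its covariance field. On $\mathcal P_3$ the kernel $Z$
satisfies a differential equation that is the same for all observation points,
and this equation produces different densities with one field. So Theorem 3 of
\cite{balov} cannot be proved in its stated generality.

Its conclusion holds exactly when the fields separate distributions. We have
verified this on spheres, where the trace of the field is enough, and on
hyperbolic spaces, where the trace need not be. We do not have a geometric
description of all the manifolds on which it holds.

\end{document}
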